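# Least-Squares Learning of Separable Matrix-valued Kernels Is Convex up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector-valued regularized least squares with fully observed outputs, when both factors of a separable kernel $K\otimes L$ are learned. The objective is non-convex, and alternating minimization has fixed points that are worse than optimal by an arbitrary factor. We prove that it nevertheless satisfies Jensen's inequality up to a universal constant. For integrable random positive semi-definite matrices of any sizes, with arbitrary dependence,
$$(I+\mathbb EK\otimes\mathbb EL)^{-1}\preceq 2704\;\mathbb E\,(I+K\otimes L)^{-1}.$$
The proof is constructive. It yields a polynomial-time constant-factor approximation over every convex family of pairs $(K,L)$ given by a separation oracle with inner and outer radii. The factor becomes $1+\epsilon$ if the algorithm may use a regularization parameter $O(1/\epsilon)$ times smaller than that of the benchmark. The inequality and the constant-factor approximation extend to any fixed number $d$ of Kronecker factors, with constant $d^{O(d)}$. Our constants are not optimized, but every factor below $2$ is NP-hard. If a second separable kernel is added, or if outputs may be missing, every constant factor is NP-hard.

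## 1 Introduction

Suppose that a function $f:\mathcal X\to\mathbb R^n$ is fitted to $l$ examples by Regularized Least Squares (RLS) with a separable kernel $k(x,z)L$. The scalar kernel $k$ compares inputs, and the positive semi-definite matrix $L$ couples outputs. Usually neither is known. Sindhwani, Minh and Lozano [18] proposed to learn both by block coordinate descent, with $k$ drawn from a dictionary and $L$ of bounded trace.

Learning either factor alone can be cast as a convex problem. For the joint problem we know of no published approximation guarantee. There are two obstacles:

- The Gram matrix $K\otimes L$ is bilinear in the unknowns. A useful input kernel can be invisible to the gradient until the matching output direction is active, and conversely.
- Classical matrix convexity does not apply. Ando [1] proved that $(K\otimes L)^{-1}$ is jointly convex, but regularization destroys this property, already for the scalar function $1/(1+xy)$.

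We show that the loss of convexity is bounded, independently of dimension, conditioning and constraints. Our contributions are the following.

- We prove Jensen's inequality for $(I+K\otimes L)^{-1}$ in the semi-definite order, with a universal constant (Theorem 3.1).
- For the squared loss with fully observed outputs, we give a polynomial-time constant-factor algorithm over any convex family with a separation oracle and known radii (Theorem 3.2). The kernel it returns is separable and belongs to the family.
- We extend both results to any fixed number of Kronecker factors (Theorem 3.3).
- We show that factors below $2$ are NP-hard. With a second separable kernel or with missing outputs, all constant factors are NP-hard (Theorem 4.1).

All proofs are in the Supplementary Material (Section 6).

## 2 Vector-valued RLS & Joint Kernel Learning

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|\cdot\|$ for the Frobenius norm, and $\circ$ for the entrywise product. Let $K\succeq0$ be the $l\times l$ input Gram matrix, $L\succeq0$ the $n\times n$ output matrix, and $Y\in\mathbb R^{l\times n}$ the labels. We identify $K\otimes L$ with the map $C\mapsto KCL$ and put $\|C\|_{K,L}^2=\langle C,KCL\rangle$.

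The optimal value of RLS is
$$\Phi_\lambda(K,L)=\min_C\ \frac1l\|KCL-Y\|^2+\lambda\|C\|_{K,L}^2=\frac1l\,J\Big(\frac K{\lambda l},L\Big),\tag{1}$$
where
$$J(K,L)=\langle Y,(I+K\otimes L)^{-1}Y\rangle=\max_C\ 2\langle Y,C\rangle-\|C\|^2-\|C\|_{K,L}^2.\tag{2}$$
The maximizer solves the Sylvester equation $C+KCL=Y$. The function $J$ is non-increasing in each argument, and $J(\delta K,L)\le J(K,L)/\delta$ for $0<\delta\le1$.

**Convex Family of Separable Kernels:** *A convex family consists of a compact convex set $\Theta\subset\mathbb R^m$ and affine maps $\theta\mapsto K_\theta$ and $\theta\mapsto L_\theta$ whose values on $\Theta$ are positive semi-definite. It is well-described if the maps have rational coefficients, $\Theta$ has a polynomial-time separation oracle, and we are given rationals $\rho_0,\rho_1>0$ such that $\Theta$ contains a ball of radius $\rho_0$ and lies in the ball of radius $\rho_1$ about the origin.*

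**Joint Kernel Learning:** The task is to minimize $\Phi_\lambda(\theta):=\Phi_\lambda(K_\theta,L_\theta)$ over $\Theta$. We denote the minimum by $\Phi_\lambda^\star$.

The sparse formulation of [18] is the family $K=\sum_j\eta_jK_j$ with $\eta\ge0$, $\sum_j\eta_j\le1$ and $\operatorname{tr}L\le\tau$. Other examples are Frobenius or entrywise $\ell_1$ bounds on $L$, prescribed zeros in $L$, a second dictionary for $L$, and linear constraints that couple the factors.

**Alternating Minimization:** Let $K=s\operatorname{diag}(\eta_1,\eta_2)$ with $\eta$ in the simplex, let $\operatorname{tr}L\le1$, and let $Y=\operatorname{diag}(s^{-1/2},1)$. At $\eta=e_1$, $L=e_1e_1^T$, each block is optimal given the other, and $J>1$. At $\eta=e_2$, $L=e_2e_2^T$, we have $J<2/s$. So blockwise optimality gives no bounded approximation ratio.

## 3 Learning over a Convex Family of Separable Kernels

Our main result is the following inequality.

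**Theorem 3.1.** *Let $K,L$ be integrable random positive semi-definite matrices of any sizes, not necessarily independent. For every $\delta>0$,*
$$\mathbb E\,(I+\delta K\otimes L)^{-1}\succeq(1-676\,\delta)\,(I+\mathbb EK\otimes\mathbb EL)^{-1}.\tag{3}$$
*Consequently,*
$$(I+\mathbb EK\otimes\mathbb EL)^{-1}\preceq2704\ \mathbb E\,(I+K\otimes L)^{-1}.\tag{4}$$

A loss linear in $\delta$ is necessary in Eqn. 3. For $\delta\le1$, let the scalars $K=L$ equal $\delta^{-1/2}$ with probability $\delta/4$, and $0$ otherwise. The best factor for this example is $(1-\delta/8)(1+\delta/16)\le1-\delta/16$.

The theorem rests on a replacement for the gradient. Its size is controlled by $J$, and it bounds the gain from enlarging both factors at once by arbitrary amounts.

**Proposition 1 (One-sided support).** *Let $K,L\succ0$ and $C+KCL=Y$. Put $R=\|C\|^2_{K,L}$ and $J=J(K,L)=\|C\|^2+R$. There are $M,N\succeq0$ with $\langle M,K\rangle\le13\sqrt{RJ}$ and $\langle N,L\rangle\le13\sqrt{RJ}$ such that*
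$$J(K+K',L+L')\ge J-\langle M,K'\rangle-\langle N,L'\rangle\qquad\text{for all }K',L'\succeq0.\tag{5}$$

**Proposition 2 (Global affine minorant).** *If Eqn. 5 holds, then for all $K',L'\succeq0$ and $\delta>0$,*
$$J(\delta K',L')\ge J+\frac R2-\sqrt{2\delta}\,\big(\langle M,K'\rangle+\langle N,L'\rangle\big).\tag{6}$$
*The right side is at least $(1-676\delta)J$ whenever $\langle M,K'\rangle+\langle N,L'\rangle\le26\sqrt{RJ}$.*

### 3.1 Algorithms

We use $M$ and $N$ to generate cuts in the ellipsoid method. Assume $Y\ne0$ and absorb $1/(\lambda l)$ into $K_\theta$. At an infeasible center we use the separation oracle. At a feasible center $\theta$, we obtain $K,L\succ0$ by adding a small multiple of the identity to $K_\theta,L_\theta$, and take three steps.

**A. Sylvester Solve and Balancing:** Solve $C+KCL=Y$. Find a rank factorization $C=ZW^T$ and a positive diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_r)$ such that
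$$Z^TZ=W^TW=:\Sigma_1,\qquad DZ^TKZD=D^{-1}W^TLWD^{-1}=:\Sigma_2.\tag{7}$$
Lemma 1 gives these in closed form.

**B. Corrected Gradients:** Sort the entries of $D$, breaking ties arbitrarily. Let $\Pi_k$ be the coordinate projection onto the positions of the $k$ smallest. Let $\Gamma$ be the symmetric matrix of least Frobenius norm with $\Gamma\succeq\Pi_k\Sigma_2\Pi_k$ for $k=1,\dots,r$. Define
$$\Xi(D;\Sigma_1,\Sigma_2)=\Omega\circ\Sigma_1+\Gamma,\qquad\Omega_{jk}=\frac{D_jD_k}{2(D_j^2+D_k^2)}.\tag{8}$$
With $\Xi=\Xi(D;\Sigma_1,\Sigma_2)$ and $\tilde\Xi=\Xi(D^{-1};\Sigma_1,\Sigma_2)$, put
$$M=CLC^T+5.9\,ZD\,\Xi\,DZ^T,\qquad N=C^TKC+5.9\,WD^{-1}\tilde\Xi D^{-1}W^T.\tag{9}$$
The first terms are the negative partial gradients of $J$. The second terms account for simultaneous changes of the two factors.

**C. Cut:** Let $\ell(\theta')=\langle M,K_{\theta'}\rangle+\langle N,L_{\theta'}\rangle$. Keep the half-space $\ell(\theta')\ge\ell(\theta)$, or stop if $\ell$ is constant.

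The algorithm returns the best feasible center it has visited.

**Theorem 3.2.** *Given a well-described convex family and rational $Y$, $\lambda>0$ and $\epsilon\in(0,1]$, each of the following can be computed in deterministic polynomial time.*

*(A) A point $\hat\theta\in\Theta$ with $\Phi_\lambda(\hat\theta)\le2705\,\Phi^\star_\lambda$.*

*(B) A point $\hat\theta\in\Theta$ with $\Phi_{\epsilon\lambda/1500}(\hat\theta)\le(1+\epsilon)\,\Phi^\star_\lambda$.*

**Remarks:** The number of cuts is $O(m^2\log(2\rho_1/(\epsilon\rho_0)))$, independently of $\lambda$ and of the spectra of the kernels. The predictor in part (B) has training error at most $(1+\epsilon)\Phi_\lambda^\star$ and RKHS norm $O\big(\sqrt{\Phi^\star_\lambda/(\epsilon\lambda)}\big)$. The corresponding norm bound for the exact minimizer is $\sqrt{\Phi_\lambda^\star/\lambda}$.

### 3.2 Results for More than Two Factors

Outputs with several indices lead to Gram matrices $K_1\otimes\dots\otimes K_d$. Eqn. 1 and the notion of a convex family extend directly. Put $a_d=56^{\lceil\log_2d\rceil}$ and $c_d=2(2a_d)^d$, so that $c_d=d^{O(d)}$.

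**Theorem 3.3.** *For integrable random positive semi-definite $K_1,\dots,K_d$, with arbitrary sizes and dependence,*
$$\Big(I+\bigotimes_i\mathbb EK_i\Big)^{-1}\preceq c_d\ \mathbb E\Big(I+\bigotimes_iK_i\Big)^{-1}.$$
*For fixed $d$, joint learning of all factors over a well-described convex family, with fully observed outputs, has a polynomial-time $2c_d$-approximation.*

## 4 Hardness Results

Some constant loss is unavoidable, and the guarantee does not survive two natural extensions of the model.

**Theorem 4.1.** *The hardness statements below hold even when $K$ and $L$ vary independently, each over an affine image of a product of simplices.*

*(A) Eqn. 4 is false with any constant below $2$. For every $\epsilon\in(0,1)$, it is NP-hard to approximate $\Phi_\lambda^\star$ within a factor $2-\epsilon$.*

*(B) Suppose the Gram matrix is $K_*\otimes L_*+K\otimes L$, where $K_*,L_*\succ0$ are diagonal, given as input, and not learned. Then approximation within any constant factor is NP-hard. For $l=n$ divisible by $3$ and suitable $K_*,L_*$, the analogue of Eqn. 4 requires a constant of at least $n/24$.*

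*(C) Suppose the Gram matrix is $K\otimes L$, but the loss is summed only over a given subset of the entries of $Y$. Then approximation within any constant factor is NP-hard.*

## 5 Related Work and Conclusion

The closest work is [18], which poses the joint problem and gives convergence rates for its inner solvers. Earlier global guarantees keep one factor fixed. Kernel combinations are learned by convex optimization in [13], and in [12] for operator-valued kernels. Output kernel learning is shown to be invex in [6], and is given convex formulations in [4, 10]. Dictionaries for both factors are used in pairwise prediction [15], again with alternating minimization.

Theorem 3.1 belongs with the joint convexity theorems of Lieb [14], Ando [1] and Hansen [9]. Those results are exact, and they do not cover the non-convex function $1/(1+xy)$.

Our proof borrows three ideas from harmonic analysis. Splitting a matrix into two factors and correcting each in the Schatten $4$-norm follows Pisier's square root argument for Hardy spaces and triangular matrices [16]. The bound on $\Gamma$ is an $L_2$ case of Junge's non-commutative Doob inequality [11]. The fourth-moment bound in Lemma 3 adapts Cotlar's identity [5] and its counterpart for triangular truncation [7].

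The example behind Theorem 4.1(A) uses the classical unboundedness of triangular truncation in trace norm [7]. Encoding two-prover games as quadratic programs is standard [3].

Joint least-squares learning of a separable kernel is therefore approximable within a universal constant over all well-described convex families. We have not determined the best constant, which for Eqn. 4 lies between $2$ and $2704$. Particular families may admit much smaller ones. Our algorithm establishes polynomial-time approximability and has not been designed or tested for large data sets.

## 6 Supplementary Material

We repeatedly use the Schur product theorem. We also use that for positive $x_j$, the matrix with entries
$$\frac{x_jx_k}{x_j^2+x_k^2}=\int_0^\infty x_je^{-tx_j^2}\,x_ke^{-tx_k^2}\,dt$$
is positive semi-definite. The case $Y=0$ is trivial and is excluded.

### 6.1 Balanced factorizations and majorants

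**Lemma 1.** *For $K,L\succ0$ and $C\ne0$, a rank factorization satisfying Eqn. 7 exists. It has $\|\Sigma_1\|=\|C\|$ and $\|\Sigma_2\|=\sqrt R$.*

*Proof.* The singular value decomposition gives a rank factorization $C=Z_0W_0^T$ with $Z_0^TZ_0=W_0^TW_0$. The matrices $A=Z_0^TKZ_0$ and $B=W_0^TLW_0$ are positive definite, and
$$H=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$$
satisfies $HAH=B$. Write $H=OD^2O^T$ with $O$ orthogonal, and put $Z=Z_0O$ and $W=W_0O$. Then $Z^TZ=W^TW$ and $D^2Z^TKZD^2=W^TLW$, which is Eqn. 7. Finally,
$$\|C\|^2=\langle Z^TZ,W^TW\rangle=\|\Sigma_1\|^2,\qquad R=\langle Z^TKZ,W^TLW\rangle=\|\Sigma_2\|^2.\qquad\square$$

For $s>0$ define
$$G_s=(I+s^2D^2)^{-1},\qquad H_s=sDG_s,\qquad Q_s=H_s\Sigma_1H_s+G_s\Sigma_2G_s.$$

**Lemma 2.** *For any positive diagonal $D$ and any $\Sigma_1,\Sigma_2\succeq0$, the matrix $\Xi$ of Eqn. 8 satisfies*
$$\|\Xi\|\le\tfrac14\|\Sigma_1\|+2\|\Sigma_2\|\qquad\text{and}\qquad Q_s\preceq\Xi\quad\text{for all }s>0.$$

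*Proof.* The matrix $\Gamma$ minimizes $\frac12\|\Gamma\|^2$ under strictly feasible constraints. Hence there are multipliers $A_k\succeq0$ with $\Gamma=\sum_kA_k$ and $\langle A_k,\Gamma-\Pi_k\Sigma_2\Pi_k\rangle=0$. With $B=\sum_k\Pi_kA_k\Pi_k$, this gives $\|\Gamma\|^2=\langle B,\Sigma_2\rangle$.

For $j\le k$ we have $\Pi_k\Pi_j=\Pi_j$. Inner products of positive semi-definite matrices are non-negative, so
$$\|B\|^2\le2\sum_{j\le k}\langle\Pi_jA_j\Pi_j,\Pi_kA_k\Pi_k\rangle=2\sum_{j\le k}\langle\Pi_jA_j\Pi_j,A_k\rangle\le2\langle B,\Gamma\rangle.$$
Thus $\|B\|\le2\|\Gamma\|$, and therefore $\|\Gamma\|\le2\|\Sigma_2\|$. Since $0<\Omega_{jk}\le\frac14$, the norm bound follows.

The diagonal entries of $G_s$ lie in $[0,1]$ and decrease as $D_j$ increases. So $G_s=\sum_kp_k\Pi_k$ with $p_k\ge0$ and $\sum_kp_k\le1$. Convexity of $v\mapsto v^T\Sigma_2v$ gives
$$G_s\Sigma_2G_s\preceq\sum_kp_k\Pi_k\Sigma_2\Pi_k\preceq\Gamma.$$
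Next, with $u_j=sD_j$,
$$\Omega_{jk}-\frac{u_j}{1+u_j^2}\,\frac{u_k}{1+u_k^2}=\frac{1-u_j^2}{1+u_j^2}\ \Omega_{jk}\ \frac{1-u_k^2}{1+u_k^2}.$$
The right side is a positive semi-definite matrix in $(j,k)$. Taking its entrywise product with $\Sigma_1$ shows that $H_s\Sigma_1H_s\preceq\Omega\circ\Sigma_1$. $\square$

### 6.2 The support inequality

Fix $K'\succeq0$ and put $\hat K=K+K'$ and $K_0=K\hat K^{-1}K$. Since $\hat K^{-1}\preceq K^{-1}$, we have $K_0\preceq K$. Substituting $K=\hat K-K'$ gives
$$K-K_0=K'-K'\hat K^{-1}K'.\tag{10}$$
In particular, $K-K_0\preceq K'$ and $K'\hat K^{-1}K'\preceq K'$.

Define
$$X_1=Z,\qquad X_2=\hat K^{-1/2}KZD,\qquad V=\hat K^{1/2}X_1D-X_2=\hat K^{-1/2}K'ZD.$$
Then $X_i^TX_i\preceq\Sigma_i$ for $i=1,2$. We use an orthonormal basis of $\mathbb R^l$ in which $S=\hat K^{1/2}=\operatorname{diag}(s_a)$, and write $V_a$ for row $a$ of $V$.

The next lemma approximates $(X_1,X_2)$ by a pair of the form $(P,SPD)$, and bounds the fourth moment of the error by a weighted second moment.

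**Lemma 3.** *There is a matrix $P$ such that $E_1=X_1-P$ and $E_2=X_2-SPD$ satisfy*
$$\nu:=\sum_{i=1}^2\langle E_i^TE_i,\Sigma_i\rangle=\sum_aV_aQ_{s_a}V_a^T\qquad\text{and}\qquad\sum_{i=1}^2\|E_i^TE_i\|^2\le2\nu.\tag{11}$$

*Proof.* Let $E_1$ have rows $V_aH_{s_a}$, and put $P=X_1-E_1$. Then $E_2=SE_1D-V$ has rows $-V_aG_{s_a}$. This proves the formula for $\nu$, and also shows that $E_1=-SE_2D$.

Let $A=E_1E_1^T$, $B=E_2E_2^T$, $F=X_1E_1^T$ and $F'=X_2E_2^T$. Then
$$F-A=PE_1^T=-PDE_2^TS,\qquad F'-B=SPDE_2^T.$$
Hence $SA+BS=SF+F'S$. Applying the Cauchy–Schwarz inequality to entry $(a,b)$ gives
$$\frac{(s_aA_{ab}+s_bB_{ab})^2}{s_a^2+s_b^2}\le F_{ab}^2+F_{ab}'^{\,2}.$$
Sum over $a$ and $b$. Since $A$ and $B$ are symmetric, the left side sums to
$$\frac12\|A\|^2+\frac12\|B\|^2+2\sum_{a,b}\frac{s_as_b}{s_a^2+s_b^2}A_{ab}B_{ab}.$$
The last term is non-negative by the Schur product theorem. The right side sums to $\sum_i\langle X_i^TX_i,E_i^TE_i\rangle\le\nu$. The claim follows because $\|E_iE_i^T\|=\|E_i^TE_i\|$. $\square$

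*Proof of Proposition 1.* Apply Lemma 3 also to $(L,L',W,D^{-1})$, and mark the resulting objects with a tilde. Put $\hat L=L+L'$ and $L_0=L\hat L^{-1}L$. The matrices $T_i=X_i\tilde X_i^T$ are
$$T_1=C,\qquad T_2=\hat K^{-1/2}KCL\hat L^{-1/2},$$
so $Y=T_1+\hat K^{1/2}T_2\hat L^{1/2}$.

We use the test matrix $C_1=P\tilde P^T$ in Eqn. 2. Put $C_2=\hat K^{1/2}C_1\hat L^{1/2}$. The factors $D$ and $D^{-1}$ cancel, so $C_i=(X_i-E_i)(\tilde X_i-\tilde E_i)^T$ for both $i$. Moreover,
$$J(\hat K,\hat L)\ge\sum_i\big(2\langle T_i,C_i\rangle-\|C_i\|^2\big)=\|C\|^2+\|T_2\|^2-\sum_i\|T_i-C_i\|^2.$$

To bound the last sum, expand
$$T_i-C_i=E_i\tilde X_i^T+X_i\tilde E_i^T-E_i\tilde E_i^T.$$
We have $\sum_i\|E_i\tilde X_i^T\|^2\le\nu$ and $\sum_i\|X_i\tilde E_i^T\|^2\le\tilde\nu$. By Eqn. 11,
$$\sum_i\|E_i\tilde E_i^T\|^2\le\frac12\sum_i\big(\|E_i^TE_i\|^2+\|\tilde E_i^T\tilde E_i\|^2\big)\le\nu+\tilde\nu.$$
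The triangle inequality therefore gives
$$\sum_i\|T_i-C_i\|^2\le\big(\sqrt\nu+\sqrt{\tilde\nu}+\sqrt{\nu+\tilde\nu}\big)^2\le(1+\sqrt2)^2(\nu+\tilde\nu)\le5.9\,(\nu+\tilde\nu).$$

Next, $\|T_2\|^2=\langle C,K_0CL_0\rangle$. Since $(K-K_0)\otimes(L-L_0)\succeq0$, this is at least $R-\mu-\tilde\mu$, where
$$\mu=\langle K-K_0,CLC^T\rangle,\qquad\tilde\mu=\langle L-L_0,C^TKC\rangle.$$
We have now separated the effects of the two increments:
$$J-J(\hat K,\hat L)\le(\mu+5.9\,\nu)+(\tilde\mu+5.9\,\tilde\nu).\tag{12}$$

By Eqn. 10, $\mu\le\langle K',CLC^T\rangle$ and $V^TV\preceq DZ^TK'ZD$. By Eqn. 11 and Lemma 2,
$$\nu\le\langle V^TV,\Xi\rangle\le\langle K',ZD\,\Xi\,DZ^T\rangle.$$
The same bounds hold on the output side. This proves Eqn. 5 for the matrices of Eqn. 9, which do not depend on $K'$ or $L'$.

Finally, Lemmas 1 and 2 and the Cauchy–Schwarz inequality give
$$\langle M,K\rangle\le R+5.9\,\|\Xi\|\,\|\Sigma_2\|\le\sqrt R\,\big(12.8\sqrt R+1.475\,\|C\|\big)\le12.9\sqrt{RJ}.$$
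The bound on $\langle N,L\rangle$ is identical. $\square$

### 6.3 Jensen's inequality and the approximation guarantee

*Proof of Proposition 2.* Put $t=\sqrt{\delta/2}$ and $\ell=\langle M,K'\rangle+\langle N,L'\rangle$. Let $C'$ attain the maximum in Eqn. 2 for $(K+tK',L+tL')$. Completing the square gives
$$2\langle Y,C'\rangle-\|C'\|^2-\|C'\|^2_{K,L}=J-\|C-C'\|^2-\|C-C'\|^2_{K,L}.$$
Since $(K+tK')\otimes(L+tL')\succeq K\otimes L+t^2K'\otimes L'$, Eqn. 5 implies
$$b:=\|C-C'\|^2+\|C-C'\|_{K,L}^2+t^2\|C'\|^2_{K',L'}\le t\ell.$$
Now use $C'$ as a test matrix for $(\delta K',L')$. Because $\|C'\|^2_{K,L}\ge R/2-\|C-C'\|_{K,L}^2$,
$$\begin{aligned}J(\delta K',L')&\ge J-\|C-C'\|^2-\|C-C'\|^2_{K,L}+\|C'\|^2_{K,L}-2t^2\|C'\|^2_{K',L'}\\&\ge J+R/2-2b.\end{aligned}$$
This gives Eqn. 6. The last claim follows from $26\sqrt{2\delta RJ}\le R/2+676\,\delta J$. $\square$

*Proof of Theorem 3.1.* Fix $Y$ and apply Proposition 1 at $(\mathbb EK+\zeta I,\mathbb EL+\zeta I)$ with $\zeta>0$. For the random pair, the expectation of $\langle M,K\rangle+\langle N,L\rangle$ is at most $26\sqrt{RJ}$. Take expectations in Eqn. 6 and let $\zeta\to0$. This gives
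$$\mathbb E\,J(\delta K,L)\ge(1-676\delta)\,J(\mathbb EK,\mathbb EL)$$
for every $Y$, which is Eqn. 3. For Eqn. 4, take $\delta=1/1352$ and use $J(\delta K,L)\le J(K,L)/\delta$. $\square$

*Proof of Theorem 3.2.* Run the algorithm with a regularization parameter $\lambda'$, absorbed into $K_\theta$, and put $\gamma=10^{-4}\epsilon$. At a feasible center $\theta$, add $\zeta I$ to both factors, where $\zeta=\gamma/(1+\operatorname{tr}K_\theta+\operatorname{tr}L_\theta)$. This increases their Kronecker product by at most $\gamma I$. By Propositions 1 and 2, every $\theta'\in\Theta$ with $\ell(\theta')\le\ell(\theta)$ then satisfies
$$J(\delta K_{\theta'},L_{\theta'})\ge(1-\gamma)(1-676\delta)\,J(K_\theta,L_\theta)\qquad\text{for }0<\delta\le1/676.\tag{13}$$

Fix any $\theta^*\in\Theta$. The set $\Theta^*=(1-\gamma)\theta^*+\gamma\Theta$ contains a ball of radius $\gamma\rho_0$. Its points satisfy $K_{\theta'}\succeq(1-\gamma)K_{\theta^*}$ and $L_{\theta'}\succeq(1-\gamma)L_{\theta^*}$.

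After $O(m^2\log(\rho_1/(\gamma\rho_0)))$ steps, the ellipsoid has smaller volume than $\Theta^*$ [8]. The separation oracle removes no point of $\Theta$. Hence $\ell(\theta')\le\ell(\theta)$ holds for some $\theta'\in\Theta^*$ at some feasible center $\theta$. The same is true if the algorithm stops early. By Eqn. 13, the best center satisfies
$$(1-676\delta)\,\Phi_{\lambda'}(\hat\theta)\le(1-\gamma)^{-3}\,\Phi_{\lambda'/\delta}(\theta^*).$$
For (A), take $\lambda'=\lambda$ and $\delta=1/1352$, and use $\Phi_{\lambda/\delta}\le\Phi_\lambda/\delta$. For (B), take $\delta=\epsilon/1500$ and $\lambda'=\delta\lambda$, and use $(1-676\delta)^{-1}\le1+0.83\,\epsilon$.

It remains to carry out Steps A and B in rational arithmetic. The proof of Eqn. 5 needs $C=ZW^T$ exactly. Beyond this, it only needs each $\Sigma_i$ to dominate the two matrices defining it in Eqn. 7, and $\Gamma$ to be feasible. Since $12.9\cdot1.001^3<13$, it suffices to achieve
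$$\|\Sigma_1\|\le1.001\|C\|,\qquad\|\Sigma_2\|\le1.001\sqrt R,\qquad\|\Gamma\|\le2.002\|\Sigma_2\|.$$

Compute $C$ and a rational rank factorization $C=Z_1W_1^T$ exactly. The factors of Lemma 1 have the form $Z=Z_1G$ and $W=W_1G^{-T}$. The matrices $G$ and $D$ arise from a fixed number of inversions, square roots and eigendecompositions of positive definite matrices. The eigenvalues of those matrices lie between $2^{-p}$ and $2^p$, with $p$ polynomial in the input size.

Computing $G$ and $D$ with polynomially many bits therefore makes the residuals in Eqn. 7 as small as required, while $C=ZW^T$ remains exact. Adding a small multiple of $I$ to each $\Sigma_i$ gives the dominations. Finally, $\Gamma$ is obtained by solving a strictly feasible semi-definite program to constant relative accuracy [8]. $\square$

### 6.4 More than two factors

*Proof of Theorem 3.3.* For a vector $y$, write $J_y(G)=y^T(I+G)^{-1}y$. We prove the following claim by induction on $d$.

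*For $K_1,\dots,K_d\succ0$ and $J=J_y(\bigotimes_iK_i)$, there are $M_i\succeq0$ with $\sum_i\langle M_i,K_i\rangle\le a_dJ$ and*
$$J-J_y\Big(\bigotimes_i(K_i+K_i')\Big)\le\sum_i\langle M_i,K_i'\rangle\qquad\text{for all }K_i'\succeq0.$$

For $d=1$, use the test vector $z=(I+K_1)^{-1}y$ and take $M_1=zz^T$.

For $d\ge2$, let $K$ be the product of the first $\lceil d/2\rceil$ factors and $L$ the product of the others. Let $\hat K\succeq K$ and $\hat L\succeq L$ be the corresponding products of the enlarged factors, and put $K'=\hat K-K$. Then Eqn. 12 applies. We bound its first bracket by decreases in objectives that involve only the first group of factors.

For $t>0$ and a vector $z$, put $w=(I+tK)z$ and
$$e_t(z)=J_w(tK)=z^T(I+tK)z,\qquad\Delta_t(z)=J_w(tK)-J_w(t\hat K).$$
Eqn. 10, applied to $I+tK$ and $tK'$, gives $\Delta_t(z)=z^T\big(tK'-t^2K'(I+t\hat K)^{-1}K'\big)z$. Applying Eqn. 10 again yields
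$$\Delta_t(z)=t\,z^T(K-K_0)z+t\,\big\|(I+t\hat K)^{-1/2}\hat K^{-1/2}K'z\big\|^2.\tag{14}$$
Both terms are non-negative.

*The term $\mu$.* Let $L=\sum_j\tau_ju_ju_j^T$ be an eigendecomposition. The first term of Eqn. 14 gives $\mu\le\sum_j\Delta_{\tau_j}(Cu_j)$. Also $\sum_je_{\tau_j}(Cu_j)=J$.

*The term $\nu$.* Let $\Xi'=\Xi(D^{-1};\Sigma_2,\Sigma_1)$. Lemma 2, applied to these data at $1/s$, gives $s^2DQ_sD\preceq\Xi'$. Diagonalize the positive definite matrices $\Xi$ and $D^{-1}\Xi'D^{-1}$ by a common congruence:
$$\Xi=\sum_jv_jv_j^T,\qquad D^{-1}\Xi'D^{-1}=\sum_jt_j^{-1}v_jv_j^T.$$
Average the inequalities $Q_s^{-1}\succeq\Xi^{-1}$ and $Q_s^{-1}\succeq s^2D\,\Xi'^{-1}D$, and invert. The result is
$$Q_s\preceq2\sum_j\frac{v_jv_j^T}{1+t_js^2}.$$
Put $z_j=t_j^{-1/2}ZDv_j$. Eqn. 11 and the second term of Eqn. 14 give $\nu\le2\sum_j\Delta_{t_j}(z_j)$. By Lemma 2,
$$\sum_je_{t_j}(z_j)=\langle\Sigma_1,\Xi'\rangle+\langle\Sigma_2,\Xi\rangle\le2J+\tfrac12\|\Sigma_1\|\|\Sigma_2\|\le\tfrac94J.$$

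*The induction step.* Thus $\mu+5.9\nu$ is at most a non-negative combination of quantities $\Delta_t(z)$, where the pairs $(t,z)$ do not depend on the increments. The same combination of the $e_t(z)$ is at most $27.55J<28J$. Apply the induction hypothesis to each $\Delta_t(z)$, absorbing $t$ into one factor, and treat the second bracket of Eqn. 12 in the same way. The claim follows because $2\cdot28\,a_{\lceil d/2\rceil}=a_d$.

*Conclusion.* With $h=1/(2a_d)$, monotonicity and the claim give
$$J_y\Big(\bigotimes_iK_i'\Big)\ge h^d\,J_y\Big(\bigotimes_ihK_i'\Big)\ge h^d\Big(J-h\sum_i\langle M_i,K_i'\rangle\Big).$$
The right side is affine in the $K_i'$, and it is at least $J/c_d$ when the sum is at most $a_dJ$. Both statements of the theorem now follow as in Section 6.3, with $\gamma$ small in terms of $d$.

For fixed $d$, the recursion has constant depth and polynomially many calls. The two diagonalizations are needed only as upper bounds in the semi-definite order, and the gap between $27.55$ and $28$ absorbs rounding. $\square$

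### 6.5 Hardness

We use the following consequence of [2, 17], known as the hardness of Label Cover. An instance is a bipartite graph with edge set $\mathcal E$ and maps $\pi_e:\mathcal A\to\mathcal A$ on a finite alphabet $\mathcal A$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$.

*For every $\sigma>0$ there is an alphabet for which it is NP-hard to distinguish instances where all edges can be satisfied (YES) from instances where at most a fraction $\sigma$ can be satisfied (NO).*

Our variables are probability vectors $p_u$ on the left vertices and $q_v$ on the right vertices. Put
$$a_{e,i}=p_u(\pi_e^{-1}(i)),\qquad b_{e,i}=q_v(i)\qquad(e=(u,v),\ i\in\mathcal A).$$
Then $\langle a,b\rangle$ is the expected number of satisfied edges when labels are drawn independently. In a NO instance it is always at most $\sigma|\mathcal E|$. In a YES instance we can have $a=b$, with exactly one entry $1$ for each edge. In parts (A) and (B) we take $\lambda=1/l$.

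**Lemma 4.** *For every $\gamma>0$ there are a rational $Y$ and affine maps $K(x)$, $L(y)$ with rational coefficients, positive definite on $[-1,1]$, such that*
$$J(K(x),L(y))>\frac1{1+xy+\gamma}\quad\text{on }[-1,1]^2,\qquad J(K(x),L(x))<\frac12+\gamma\quad\text{for }x=\pm1.$$

*Proof.* The inequalities are strict and the domain is compact, so it suffices to construct real data.

*A nilpotent matrix that is nearly symmetric.* Let $U$ be the $k\times k$ matrix with ones strictly below the diagonal and zeros elsewhere. Let $O$ be the planar rotation by $\pi/2$. Then $U\otimes O$ is nilpotent. Its skew part $\frac12(\mathbf 1\mathbf 1^T-I)\otimes O$ has trace norm at most $2k$. Its symmetric part $\frac12(U-U^T)\otimes O$ has trace zero.

For each root of $\omega^k=-1$, the vector $(\omega^j)_j$ is an eigenvector of $U-U^T$ with eigenvalue $(\omega+1)/(\omega-1)$. So the symmetric part has trace norm $\sum_{j=1}^k|\cot\frac{(2j-1)\pi}{2k}|$, which is of order $k\log k$.

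Given $\kappa\in(0,1)$, take $k$ large and scale the symmetric part to trace norm one. We obtain a nilpotent matrix $S\Sigma^2+E_1E_2^T$ with the following properties: $\Sigma\succeq0$, $S$ is symmetric and orthogonal, $S$ commutes with $\Sigma$, and
$$\|\Sigma\|=1,\qquad\operatorname{tr}(S\Sigma^2)=0,\qquad\|E_1\|^2,\ \|E_2\|^2\le\kappa.$$
Put $X=[\Sigma,0]$, $X'=[\Sigma,E_1]$ and $X''=[S\Sigma,E_2]$. Then $X'X''^T$ is this nilpotent matrix, so
$$\mathcal N=\begin{pmatrix}0&X'\\X''^T&0\end{pmatrix}$$
is nilpotent too.

Each $\ker\mathcal N^j$ is a direct sum of subspaces of the two blocks. Choose a basis adapted both to this flag and to the blocks, and multiply the vectors that enter at stage $j$ by $t^j$. In this basis $\mathcal N$ tends to zero as $t\to0$. Writing the change of basis as $\alpha\oplus\beta^{-T}$, we get invertible $\alpha,\beta$ with
$$\|\alpha^{-1}X'\beta^{-T}\|^2\le\kappa,\qquad\|\alpha^TX''\beta\|^2\le\kappa.$$

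*The kernels.* Let $\rho=\sqrt\kappa$, $A_x=(1+\rho)I+xS$ and $B_y=A_y\oplus I$. Define $K(x)=\alpha^TA_x\alpha$, $L(y)=\beta^TB_y\beta$ and $Y=\alpha^TX\beta$. Substituting $C=\alpha^{-1}T\beta^{-T}$ in Eqn. 2 gives
$$J=\max_T\ 2\langle X,T\rangle-\langle T,A_xTB_y\rangle-\|\alpha^{-1}T\beta^{-T}\|^2.\tag{15}$$
Optimizing over multiples of $X'$ shows that
$$J\ge\frac1{(1+\rho)^2+xy+4\kappa}.$$

For $x=y=\pm1$, write $X=F-xX''$ with $F=[(I+xS)\Sigma,\ xE_2]$. In Eqn. 15, pair $F$ with the first quadratic term and $-xX''$ with the second. Maximizing the two parts separately gives
$$J\le\langle F,A_x^{-1}FB_x^{-1}\rangle+\|\alpha^TX''\beta\|^2\le\frac2{(2+\rho)^2}+\frac\kappa\rho+\kappa.$$
Here we used $\|(I+xS)\Sigma\|^2=2$, and that $A_x$ equals $2+\rho$ on the range of $I+xS$. Both claims hold for small $\kappa$. $\square$

*Proof of Theorem 4.1(A).* Take $x=y$ uniform on $\{\pm1\}$ in Lemma 4 and let $\gamma\to0$. This shows that Eqn. 4 needs a constant of at least $2$.

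For hardness, form block-diagonal $K$, $L$ and $Y$ with one copy of Lemma 4 for each $e\in\mathcal E$ and each $\chi\in\{\pm1\}^{\mathcal A}$. In that copy use
$$x=\sum_ia_{e,i}\chi_i,\qquad y=\sum_ib_{e,i}\chi_i.$$
The objective is the sum over the copies, and the average of $xy$ over the copies is $\langle a,b\rangle/|\mathcal E|$.

In a YES instance we can make $x=y=\pm1$ in every copy, so the average objective is below $\frac12+\gamma$. In a NO instance, convexity of $z\mapsto1/(1+z+\gamma)$ shows that the average is always at least $1/(1+\sigma+\gamma)$. For fixed $\gamma$ and $\sigma$ the construction has polynomial size, and the ratio tends to $2$ as both tend to zero. $\square$

*Proof of Theorem 4.1(B) and (C).* Let $a,b\in[0,1]^m$ and $\Pi=I-\mathbf 1\mathbf 1^T/m$. Define matrices with $3m$ columns by
$$U=\begin{pmatrix}I&I&0\\\Pi&0&\Pi\end{pmatrix},\qquad V=\begin{pmatrix}I&0&I\\\mathbf 1^T&\mathbf 1^T&0\end{pmatrix}.$$
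Put
$$K_a=U^T(\operatorname{diag}a\oplus I)U,\qquad L_b=V^T(\operatorname{diag}b\oplus1)V,\qquad Y_0=\tfrac1m\operatorname{diag}(\mathbf 1,0,0).$$
The form $g(T)=\langle T,K_aTL_b\rangle$ satisfies $g(T)\le16m\|T\|^2$. With $t=1/(4m)$ and $w_{ij}=t^2(t^{4(i-j)}+t^{4(j-i)})$, consider
$$\Psi(a,b)=\max_T\ 2\langle Y_0,T\rangle-g(T)-\sum_{i,j}w_{ij}T_{ij}^2.\tag{16}$$

The substitution $T_{ij}=t^{-1-2i}C_{ij}t^{2j}$ rescales $K_a$, $L_b$ and $Y_0$ by fixed diagonal matrices. It turns the last sum into $\|C\|^2+\|C\|^2_{K_*,L_*}$, with $K_*=\operatorname{diag}(t^{-8i})$ and $L_*=\operatorname{diag}(t^{8j})$. So $\Psi/l$ is the objective of part (B), for $l=n=3m$ and data of polynomial bit size.

Restricting Eqn. 16 to diagonal $T$ gives, up to the factor $\lambda$, the objective of part (C) with only the diagonal observed and $\lambda l=2t^2$. We show that, with or without this restriction,
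$$\frac1{\langle a,b\rangle+1/m}\le\Psi(a,b)\le\frac4{\langle a,b\rangle}.\tag{17}$$

For a diagonal matrix $T_d=\operatorname{diag}(c,c',c'')$,
$$UT_dV^T=\begin{pmatrix}\operatorname{diag}c&c+c'\\\Pi\operatorname{diag}(c+c'')&\Pi c\end{pmatrix}.$$
Optimizing over multiples of $\operatorname{diag}(\mathbf 1,-\mathbf 1,-\mathbf 1)$ gives $\Psi\ge1/(\langle a,b\rangle+6mt^2)$, which implies the lower bound.

For the upper bound, split $T$ into its diagonal part $T_d$ and its off-diagonal part $T_o$. Let $\bar c=\langle Y_0,T\rangle$ be the mean of $c$. Since $\bar c^2\le2c_j^2+2(c_j-\bar c)^2$ and $a_jb_j\le1$,
$$g(T_d)\ge\sum_ja_jb_jc_j^2+\|\Pi c\|^2\ge\tfrac12\langle a,b\rangle\,\bar c^2.$$
Off the diagonal, $w_{ij}\ge t^{-2}\ge16m$. Therefore
$$g(T)+\sum_{i,j}w_{ij}T_{ij}^2\ge g(T)+g(T_o)\ge\tfrac12g(T_d)\ge\tfrac14\langle a,b\rangle\,\bar c^2.$$
Maximizing over $\bar c$ proves Eqn. 17.

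Now take $a,b$ from Label Cover, with $m=|\mathcal E||\mathcal A|$. In a YES instance, $\min\Psi\le4/|\mathcal E|$. In a NO instance $\sigma|\mathcal E|\ge1$, because one edge can always be satisfied, and so $\min\Psi\ge1/(2\sigma|\mathcal E|)$. The ratio $1/(8\sigma)$ exceeds any given constant for small $\sigma$.

Finally, let $a=b$ be a uniformly random coordinate vector in $\mathbb R^m$. Eqn. 17 gives $\mathbb E\Psi\le4$ and $\Psi(\mathbb Ea,\mathbb Eb)\ge m/2$. The constant in Jensen's inequality is therefore at least $m/8=n/24$. $\square$
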